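# Truly Block Riemannian Eigensolvers Can Be Ω(k) Times Slower than Subspace Iteration for All Bounded Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast the block Riemannian gradient eigensolver can be when its step-sizes are chosen ideally. Xu and Gao (2018) bound its running time through the product $\gamma$ of the squared principal cosines between the start and the top-$k$ eigenspace. Subspace iteration is governed by the smallest cosine $\sigma$ alone. We show that this difference belongs to the solvers and not only to their analyses.

Scale the spectrum to width one and allow step-sizes in $[0,1]$. For every $k\ge3$, every gap $\Delta$ below a constant and every $\sigma\le\frac12$, we construct one matrix and one start from which *every* step-size sequence needs $\Omega(\frac k\Delta\log(1+\frac{\Delta}{k\sigma}))$ iterations to reach constant accuracy. Subspace iteration needs $O(\frac1\Delta\log\frac k\sigma)$. At constant gap and $\sigma=1/k$, this is $\Omega(k)$ against $O(\log k)$. The bound holds for the polar, QR, Cayley and exponential retractions.

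Conversely, for the polar retraction and gaps small enough in terms of the dimension, ideal step-sizes need at most about $\frac1{2\Delta}\log\frac1\gamma$ iterations plus a matrix-dependent constant. Our example attains this as $\sigma\to0$. The slow starts are constructed, and we make no claim that random starts are slow.

## 1 INTRODUCTION

Let $A$ be a real symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and gap $\Delta=\lambda_k-\lambda_{k+1}>0$. An orthonormal basis $V$ of its top-$k$ eigenspace solves

$$\max_{X\in\mathbb R^{n\times k}:\ X^\top X=I}\ \tfrac12\operatorname{tr}(X^\top AX).\tag{1}$$

Xu and Gao (2018) call a solver *truly block* if it updates all $k$ columns together, without deflation. Two basic examples are subspace iteration and Riemannian gradient ascent. Both discretize the same flow, whose subspace at time $s$ is spanned by $e^{sA}X_0$ (Helmke and Moore, 1994).

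Their global guarantees are nevertheless far apart. Let $\theta_1\le\dots\le\theta_k$ be the principal angles between $X_0$ and $V$, and suppose $\lambda_1-\lambda_n=1$. Subspace iteration reaches constant accuracy in $O(\Delta^{-1}\log(k/\sigma))$ steps, where $\sigma=\cos\theta_k$. For the gradient solver, Xu and Gao use the Binet–Cauchy overlap $\gamma=\prod_j\cos^2\theta_j$ and obtain $O(\gamma^{-2}\Delta^{-2})$ steps.

Even a bound of order $\Delta^{-1}\log(1/\gamma)$ would charge the solver for every small cosine, and so could lose a factor $k$. Can a better analysis, or a better step-size rule, replace $\gamma$ by $\sigma$? For bounded step-sizes the answer is no. Our contributions are as follows.

- We give an explicit instance on which the solver behaves as if the gap were $\Delta/\lceil k/2\rceil$. The instance is fixed before the step-sizes are chosen, so it also defeats adaptive and randomized rules.
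- At constant gap, the instance separates the gradient solver exponentially from subspace iteration.
- We prove that $\frac1{2\Delta}\log\frac1\gamma$ is the sharp worst-case leading term for ideal step-sizes and the polar retraction. This holds in fixed dimension, as first $\gamma\to0$ and then $\Delta\to0$.

The slowdown comes from a discretization error that looks helpful. Under the flow a zero cosine stays zero, but a gradient step can make it positive. We chain $m-1$ small blocks with this behavior. Informally, the small part of $V^\top X$ starts as $\sigma I_m$ and becomes bidiagonal, with off-diagonal entries of order at least $1/T$ in a run of $T$ steps. This leaves its determinant unchanged but pushes its smallest singular value down to about $\sigma(\sigma T)^{m-1}$. The solver must then recover that one value at rate $\Delta$.

Section 2 discusses earlier work and Section 3 describes the solvers. Section 4 states and proves the results, and Section 5 lists what remains open.

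## 2 RELATED WORK

For $k=1$, the gradient solver has the same $1/\Delta$ dependence as the power method (Xu and Li, 2021). For blocks, Absil et al. (2008) give asymptotic results and Xu and Gao (2018) give the global bound above. Alimisis and Vandereycken (2024) obtain a linear rate with $1/\Delta$ dependence under a condition on the initial geodesic distance. Wang, Hu and Wai (2026) show that the sharp gradient-dominance coefficient is proportional to $\Delta\cos^2\theta_k$. That sharpness is pointwise and gives no lower bound along a trajectory.

Determinants also serve as potentials for streaming methods. Zhang and Balzano (2016) use one for subspace estimation. Pham, Rinaldo and Sarkar (2026) analyze Oja's algorithm in Plücker coordinates, which we also use for our $4\times4$ block.

Known lower bounds address other questions. The query bound of Simchowitz, El Alaoui and Recht (2018) applies to all matrix–vector algorithms, so it cannot separate our two solvers. Du et al. (2017) slow gradient descent down with a specially designed objective. Aguié, Even and Massoulié (2026) stall an accelerated power method by injecting noise. Here the objective is (1) and the arithmetic is exact. We know of no earlier start from which all bounded step-size sequences lose a factor of order $k$. Table 1 compares the bounds.

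**Table 1: Iterations to reach constant accuracy when $\lambda_1-\lambda_n=1$**

| Result | Solver and step-sizes | Iterations |
|---|---|---|
| Classical | subspace iteration | $O(\Delta^{-1}\log(k/\sigma))$ |
| Xu and Gao (2018) | gradient, small constant step | $O(\gamma^{-2}\Delta^{-2})$ |
| Theorem 4.1 | gradient, all steps in $[0,1]$, one instance | $\Omega(\frac k\Delta\log(1+\frac\Delta{k\sigma}))$ |
| Theorem 4.2 | gradient, polar, ideal steps, $\Delta\le\Delta_0(n,k,\tau)$ | $\le\frac{1+\tau}{2\Delta}\log\frac1\gamma+C_{A,\tau}$ |
| Proposition 4.3 | gradient, polar, ideal steps | $O(\Delta^{-2}(\sigma^{-1}+\log k))$ |

Several of our tools are borrowed. Exponentially small singular values of bidiagonal Toeplitz matrices are familiar from pseudospectra (Reichel and Trefethen, 1992) and from the chain of Su, Schrieffer and Heeger (1979). Absorbing growth by shrinking a disc of analyticity is a standard device (Nirenberg, 1972). Our upper bound gets uniformity from a finitely generated ideal, in the spirit of the Bautin ideal method (Françoise and Yomdin, 1997).

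## 3 PRELIMINARIES

### 3.1 Riemannian Optimization

The Riemannian gradient of (1) at $X$ is $G=(I-XX^\top)AX$. We consider retractions $R$ that satisfy, for all small $\xi$ with $X^\top\xi=0$,

$$\operatorname{span}R(X,\xi)=\operatorname{span}(X+\phi(\xi)),\qquad \phi(\xi)=\xi\,\psi(\xi^\top\xi).\tag{2}$$

Here $\psi$ is a real power series with positive radius of convergence and $\psi(0)=1$. The polar and QR retractions have $\psi=1$. The Cayley retraction has $\psi(s)=(1-s/4)^{-1}$, and the exponential map has $\psi(s)=\tan(\sqrt s)/\sqrt s$.

### 3.2 First-Order Solvers

The gradient solver is

$$X_{t+1}=R\big(X_t,\ \alpha_t(I-X_tX_t^\top)AX_t\big).$$

With the polar retraction this is Solver 1 of Xu and Gao. Their stochastic and variance-reduced solvers coincide with it when all sampled matrices equal $A$, so worst-case lower bounds transfer to both.

Call $A$ *normalized* if $\lambda_1-\lambda_n=1$. For normalized $A$ and $\alpha\in[0,1]$, subspace iteration replaces $X$ by a basis $X'$ of the span of $(I+\alpha(A-\lambda_nI))X$. The classical estimate (Golub and Van Loan, 1996) gives

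$$\tan\theta_k(X')\le(1-\alpha\Delta/2)\tan\theta_k(X).\tag{3}$$

## 4 Theoretical Analysis

### 4.1 Notions and Notations

Write $\theta_j(X)$ for the principal angles between $X$ and $V$, and put

$$\gamma(X)=\det(V^\top X)^2=\prod_j\cos^2\theta_j(X).$$

The potential of Xu and Gao is $\Psi=1-\gamma$. It satisfies $\sin^2\theta_k\le\Psi\le k\sin^2\theta_k$. The running time under ideal step-sizes is

$$T^*(A,X_0)=\min\{T:\ \Psi(X_T)\le\tfrac12\text{ for some }\alpha_0,\dots,\alpha_{T-1}\in[0,1]\}.$$

The norm $\|\cdot\|$ is spectral. Positive constants $c,C,\rho$ depend only on $\psi$ and may change between lines. Subscripts indicate any further dependence.

**Frames.** A frame for $X$ is an orthogonal matrix $Q=[X,X_\perp]$. Write

$$Q^\top AQ=\begin{pmatrix}H&B^\top\\B&K\end{pmatrix},\qquad 
U(Z)=\begin{pmatrix}I&-Z^\top\\Z&I\end{pmatrix}\begin{pmatrix}(I+Z^\top Z)^{-1/2}&0\\0&(I+ZZ^\top)^{-1/2}\end{pmatrix}.$$

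Since $G=X_\perp B$, the next subspace has the frame $Q_+=QU(\phi(\alpha B))$.

A nearby subspace $\operatorname{span}(X+X_\perp E)$ is said to have *coordinate* $E$. It has the frame $QU(E)$, in which the lower left block of $A$ is

$$B(E)=(I+EE^\top)^{-1/2}(B+KE-EH-EB^\top E)(I+E^\top E)^{-1/2}.$$

After both subspaces take a step of size $\alpha$, its coordinate in $Q_+$ is

$$\mathcal F(E)=\mathcal G\big(\alpha B,\ E,\ \alpha(B(E)-B)\big),\tag{4}$$

where $\mathcal G(Z,E,Z')=O_{21}O_{11}^{-1}$ is formed from the blocks of $O=U(\phi(Z))^\top U(E)\,U(\phi(Z+Z'))$. We extend these formulas to small complex matrices by power series, with $\top$ denoting transposition without conjugation.

### 4.2 Main Results

**Theorem 4.1.** *Fix a retraction satisfying (2). There is $c>0$ such that the following holds. Let $k\ge3$, $n\ge2k+1$, $\bar\alpha\ge1$ and $0<\Delta\le c/\bar\alpha$, and put $m=\lceil k/2\rceil$. There is a normalized $n\times n$ matrix $A$ with gap $\Delta$ and, for each $\sigma\in(0,\frac12]$, a start $X_0$ with these properties. Exactly $m$ of its principal cosines equal $\sigma$, and the others are at least $1/\sqrt2$. For all $\tau\in(0,1]$, all $T\ge1$ and all step-sizes in $[0,\bar\alpha]$,*

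$$\cos\theta_k(X_T)\le C_\tau\,\sigma\,T\exp\Big(\frac{(1+\tau)\Delta}{m}\sum_{t<T}\alpha_t\Big).\tag{5}$$

*Consequently,*

$$T^*(A,X_0)\ge c\,\frac k\Delta\log\Big(1+\frac{\Delta}{k\sigma}\Big),\tag{6}$$

*and, as $\sigma\to0$ with $A$ fixed,*

$$T^*(A,X_0)\ge(1-o(1))\frac m\Delta\log\frac1\sigma=\frac{1-o(1)}{2\Delta}\log\frac1{\gamma(X_0)}.\tag{7}$$

**Theorem 4.2.** *Use the polar retraction. For all $n>k\ge1$ and $\tau>0$ there is $\Delta_0>0$ such that, for every normalized $n\times n$ matrix $A$ with $0<\Delta\le\Delta_0$ and every start with $\gamma(X_0)>0$,*

$$T^*(A,X_0)\le\frac{1+\tau}{2\Delta}\log\frac1{\gamma(X_0)}+C_{A,\tau}.$$

The next bound is a routine comparison with subspace iteration, in the manner of Hardt and Price (2014). We include it to calibrate (6) for large $k$.

**Proposition 4.3.** *Use the polar retraction. If $A$ is normalized with $\Delta>0$ and $\cos\theta_k(X_0)\ge\sigma>0$, then $T^*(A,X_0)\le C\Delta^{-2}(\sigma^{-1}+\log k)$.*

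**Remark 1.** Bound (6) has the right order in two regimes.

- Fix $n$, $k$ and a small enough $\Delta$, and let $\sigma\to0$. Since $\gamma\ge\sigma^{2k}$, the worst coefficient of $\log(1/\sigma)$ over all matrices lies between $\lceil k/2\rceil/\Delta$ and $(1+\tau)k/\Delta$.
- Fix $\Delta\le c$ and take $\sigma=1/k$. The worst-case $T^*$ is then $\Theta(k)$, while (3) gives $O(\log k)$ for subspace iteration.

**Remark 2.** Xu and Gao use random initialization only to bound the initial potential. Theorem 4.1 limits every argument of that kind. A uniformly random start has $\mathbb E\|V^\top X\|_F^2=k^2/n$, so with probability at least $1-k^2/\sqrt n$ all its cosines are below $n^{-1/4}$. Our start with $\sigma=n^{-1/4}$ is then better in every principal angle. Yet for $n\ge(k/\Delta)^8$ it needs $\Omega(k\Delta^{-1}\log n)$ steps. A guarantee that sees the start only through a monotone function of its principal angles cannot certify fewer.

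**Remark 3.** The lower bound extends to a zero gap. Append to our matrix a coordinate with eigenvalue $\lambda_{k+1}$, and add that coordinate vector to the start. The block size is now $k+1$ and its gap is zero. The generalized gap of Xu and Gao, which is the smaller of the two nearest positive gaps, equals $\Delta$. The new column never moves and every optimal subspace contains $V$. Thus (5) holds for the largest angle to every optimal subspace.

### 4.3 Proofs

We begin with three lemmas. The first two serve Theorem 4.1 and the third serves Theorem 4.2.

**Lemma 4.4.** *There are dimension-free $c,C$ such that, if $\alpha\|A\|\le c$, then $\mathcal F$ is holomorphic on $\|E\|<c$ and $\mathcal F(0)=0$. With $\mathcal LE=E+\alpha(KE-EH)$, all $E,E'$ in this ball satisfy*

$$\|\mathcal F(E)-\mathcal F(E')-\mathcal L(E-E')\|\le C\big(\alpha^2\|B\|^2+\alpha\|A\|(\|E\|+\|E'\|)\big)\|E-E'\|.$$

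*Proof.* When its three arguments lie in a small ball of dimension-free radius, $\|O-I\|\le\frac12$, so $\mathcal G$ is holomorphic and bounded by $1$. Cauchy's estimates bound its first three derivatives on half that ball.

Conjugation by $\operatorname{diag}(I,-I)$ shows that $\mathcal G$ is odd, so its second derivative vanishes at the origin. Its first derivative there is $(Z,E,Z')\mapsto E+Z'$. Also $\mathcal G(Z,0,0)=0$. By (4), $\mathcal F(0)=0$ and

$$\|D\mathcal F(0)-\mathcal L\|\le C\alpha^2\|B\|^2.$$

As a function of complex $\alpha$, the difference $\mathcal F(E)-E$ is bounded on $|\alpha|\|A\|<c$ and vanishes at $\alpha=0$. Schwarz's lemma bounds it by $C|\alpha|\|A\|$. Cauchy's estimate in $E$ then gives $\|D^2\mathcal F\|\le C\alpha\|A\|$ on a smaller ball. Integrate $D\mathcal F$ along the segment from $E'$ to $E$. □

Our building block, the *cell*, is $A^c=\operatorname{diag}(2,1,-1,-2)$ with block size two. Define the orthonormal vectors

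$$x=\tfrac12(1,-1,1,-1),\quad w=\tfrac1{\sqrt2}(0,0,1,1),\quad u=\tfrac1{\sqrt2}(1,1,0,0),\quad y=\tfrac12(1,-1,-1,1).$$

The start $[x,w]$ is orthogonal to $u$, which lies in the top eigenspace. The flow from this start would never reach the optimum. The next lemma limits how long the discrete solver can stay away from it.

**Lemma 4.5.** *Run the solver on the cell from $[x,w]$ with step-sizes in $[0,\rho]$, where $\rho$ is small enough. Then $h_t=\operatorname{tr}H_t$ is nondecreasing and $\sum_t\alpha_t\|B_t\|^2\le6$. Moreover, with $\omega_t=3-h_t+(1-h_t)_+$,*

$$\Pi_T:=\prod_{t<T}(1+\alpha_t\omega_t)\le CT\qquad(T\ge1).$$

*Proof.* Let $Z=\phi(\alpha B)$. One step changes $h$ by $2\operatorname{tr}(B^\top Z)+O(\|Z\|^2)\ge\alpha\|B\|^2$. Since $h\in[-3,3]$, the first two claims follow.

*The step in Plücker coordinates.* Take a positively oriented frame $[x_1,x_2,y_1,y_2]$ and let $\mathbf p=x_1\wedge x_2$. Denote its coefficients on

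$$(e_1\wedge e_2,\ e_3\wedge e_4),\qquad(e_1\wedge e_3,\ e_4\wedge e_2),\qquad(e_1\wedge e_4,\ e_2\wedge e_3)$$

by $(p_i,q_i)$, $i=1,2,3$. The Hodge star $*$ swaps $p_i$ and $q_i$, and $\sum_ip_iq_i=0$. The next unit bivector $\mathbf p^+$ satisfies

$$d\,\mathbf p^+=\mathbf p+\Lambda(Z)+(\det Z)\,{*\mathbf p},\qquad d=\det(I+Z^\top Z)^{1/2},$$

where

$$\Lambda(Z)=(Z_{11}y_1+Z_{21}y_2)\wedge x_2+x_1\wedge(Z_{12}y_1+Z_{22}y_2).$$

Direct expansion gives $*\Lambda(Z)=-\Lambda(\operatorname{cof}Z)$, where $\operatorname{cof}$ is the cofactor matrix. Hence $\langle\Lambda(Z),*\Lambda(Z)\rangle=-2\det Z$.

From $A^cX=XH+X_\perp B$ we get $\Lambda(B)=A^cx_1\wedge x_2+x_1\wedge A^cx_2-h\mathbf p$. Its coefficients are $((a_i-h)p_i,\,-(a_i+h)q_i)$ with $(a_1,a_2,a_3)=(3,1,0)$. Therefore

$$b:=\det B=\sum_i(a_i^2-h^2)p_iq_i=9p_1q_1+p_2q_2.$$

Let $\nu_1,\nu_2$ be the eigenvalues of $\alpha^2B^\top B$. Let $\beta'$ be the divided difference of $\psi$ at these points, and put $\beta=\psi(\nu_1)+\beta'\nu_2$. Checking on eigenvectors gives $\psi(\alpha^2B^\top B)=\beta I-\beta'\operatorname{adj}(\alpha^2B^\top B)$. Thus

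$$Z=\alpha\beta B-\alpha^3\beta'b\operatorname{cof}B,\qquad\det Z=\alpha^2b\,\psi(\nu_1)\psi(\nu_2).$$

Substituting, we obtain

$$\begin{aligned}d\,p_i^+&=(1+\alpha\beta(a_i-h))\,p_i+\alpha^2b\,(1+O(\alpha))\,q_i,\\ d\,q_i^+&=(1-\alpha\beta(a_i+h))\,q_i+\alpha^2b\,(1+O(\alpha))\,p_i,\end{aligned}$$

where $\beta$ and $d$ are both $1+O(\alpha^2\|B\|^2)$.

Initially $p_1=0$, $q_1=1/\sqrt2$ and $p_2=q_2=1/\sqrt8$. For small $\rho$, induction shows that these four coordinates stay nonnegative, so $b\ge p_2q_2\ge0$. For $i=1,2$ it follows that

$$p_i^+\ge(1+\alpha(a_i-h))e^{-C\alpha^2\|B\|^2}p_i+\tfrac12\alpha^2bq_i,\qquad q_i^+\ge e^{-C\alpha}q_i.\tag{8}$$

The product of all the factors $e^{-C\alpha_t^2\|B_t\|^2}$ is bounded below by a constant.

*Bounding the product.* The times with $h_t<1$ form an initial segment. Apply (8) to $p_2\le1$ on that segment to get

$$\prod_{t<T}(1+\alpha_t(1-h_t)_+)\le C.$$

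It remains to show $\prod_{t<T}(1+\alpha_t(3-h_t))\le CT$. This is immediate if $\sum_{t<T}\alpha_t<1$. Otherwise let $t_1\le T$ be least with $\sum_{t<t_1}\alpha_t\ge1$. This sum is at most $2$, so (8) keeps $q_1,p_2,q_2$ and $b$ above a constant until time $t_1$. By (8) and Cauchy–Schwarz,

$$p_1(t_1)\ge c\sum_{t<t_1}\alpha_t^2\ge c/T.$$

Using (8) again,

$$1\ge p_1(T)\ge\frac cT\prod_{t_1\le t<T}(1+\alpha_t(3-h_t)).$$

The factors before $t_1$ contribute at most $e^{12}$. □

For the third lemma we use the polar retraction and treat the eigenvalues as variables. Let $\mathcal Z$ be the set of pairs $z=(\lambda,P)$, where $\lambda\in\mathbb R^n$ and $P$ is an orthogonal projector of rank $k$. Put $A=\operatorname{diag}(\lambda)$ and $\Omega=AP-PA$. One step is

$$\Phi_\alpha(z)=\big(\lambda,\ (I+\alpha\Omega)P(I+\alpha\Omega)^{-1}\big).$$

This is defined for all real $\alpha$ because $\Omega$ is skew-symmetric. A *word* $\mathbf a$ is a finite sequence of step-sizes in $[0,1]$, and $\Phi_{\mathbf a}$ performs them in order.

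Let $\gamma(z)$ be the leading $k\times k$ minor of $P$, and let $\kappa(z)=\sum_{i\le k}\lambda_i-\operatorname{tr}(AP)$. If $Y$ consists of the first $k$ rows of $X$, its derivative in $\alpha$ at zero is $\operatorname{diag}(\lambda_1,\dots,\lambda_k)Y-YH$. Since $\gamma=(\det Y)^2$,

$$\partial_\alpha(\gamma\circ\Phi_\alpha)\big|_{\alpha=0}=2\kappa\gamma.\tag{9}$$

**Lemma 4.6.** *There are integers $D,r\ge1$ and a continuous map $g:\mathcal Z\to\mathbb R^r$ with $g_1=\gamma$, all depending only on $n,k$, such that the following hold.*

*(i) There is a continuous matrix function $M$ with $g(\Phi_\alpha z)=M(\alpha,z)g(z)$. Write $M_{\mathbf a}(z)$ for the product of these matrices along a word.*

*(ii) Let $z_*=(\lambda,P_*)$ have $\lambda$ nonincreasing, $\Omega=0$ and $\kappa=\kappa(z_*)>0$. Let $\xi$ be a limit of $g(z_i)/\|g(z_i)\|$ along a sequence $z_i\to z_*$. If $\alpha\in[0,1]$ and $\alpha\kappa\le1/(4D)$, there are a word $\mathbf a$ and $c_*>0$ such that*

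$$\|M_{\mathbf a\alpha^l}(z_*)\xi\|\ge c_*\exp\big(l(2\alpha\kappa-4D^2\alpha^2\kappa^2)\big)\qquad(l\ge0).$$

*Here $\mathbf a\alpha^l$ is $\mathbf a$ followed by $l$ steps of size $\alpha$.*

*Proof.* (i) Let $\mathcal R$ be the ring of functions on $\mathcal Z$ that are quotients of polynomials with nowhere vanishing denominator. It is a localization of a finitely generated algebra, hence Noetherian.

Let $\mathcal I$ be the ideal generated by all the functions $\gamma\circ\Phi_{\mathbf a}$. Finitely many of them, $g_j=\gamma\circ\Phi_{\mathbf a_j}$, already generate it, and we include $g_1=\gamma$.

Each $g_j\circ\Phi_\alpha$ is a quotient of polynomials in $(\alpha,z)$ whose denominator has no zero on $\mathbb R\times\mathcal Z$. Let $D\ge1$ bound the degrees in $\alpha$ of the numerators. For every $\alpha\in[0,1]$ each numerator belongs to $\mathcal I$. By interpolation, so does each of its coefficients in $\alpha$. Expressing these coefficients through the $g_i$ proves (i) for all real $\alpha$. The entries of $M$ are again quotients of polynomials with nowhere vanishing denominators, and for fixed $z$,

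$$\|M(\alpha,z)\|=O(|\alpha|^D)\quad\text{as }|\alpha|\to\infty.\tag{10}$$

(ii) Let $\mathfrak m$ be the ideal of functions vanishing at $z_*$. The real vector space $W=\mathcal I/\mathfrak m\mathcal I$ is spanned by the classes of the $g_j$. Since $\Phi_\alpha$ fixes $z_*$, composition with $\Phi_\alpha$ induces an operator $S_\alpha$ on $W$, with

$$S_\alpha g_j=\sum_iM_{ji}(\alpha,z_*)g_i.$$

Define $S_{\mathbf a}$ likewise for words.

*The operators $S_\alpha$ are simultaneously triangular.* Choose a frame of $P_*$ in which $H$ and $K$ are diagonal. The identity $P^2=P$ puts the diagonal blocks of $P-P_*$ in $\mathfrak m^2$. So $\mathfrak m/\mathfrak m^2$ is the cotangent space, with a basis given by the increments of $\lambda$ and the entries of the lower left block of $P$.

Composition with $\Phi_\alpha$ fixes the increments of $\lambda$. It multiplies entry $(a,i)$ of that block by $1+\alpha(K_{aa}-H_{ii})$ modulo $\mathfrak m^2$. It therefore acts diagonally on the monomials spanning $\mathfrak m^j/\mathfrak m^{j+1}$.

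Filter $W$ by the images of $\mathcal I\cap\mathfrak m^j$. The Artin–Rees lemma (Atiyah and Macdonald, 1969, Chapter 10) gives $\mathcal I\cap\mathfrak m^j\subseteq\mathfrak m\mathcal I$ for large $j$, so the filtration ends at zero. Each successive quotient is a subquotient of $\mathfrak m^j/\mathfrak m^{j+1}$. Hence the $S_\alpha$ are simultaneously triangular, with diagonal entries of the form

$$\mu(\alpha)=\prod_s(1+\alpha d_s),\qquad d_s\in\{K_{aa}-H_{ii}\}\setminus\{0\}.$$

Each $\mu(\alpha)$ is an eigenvalue of $M(\alpha,z_*)$, so by (10) it has at most $D$ factors. Also $d_s\le\kappa$, because exchanging two eigenvectors cannot raise the trace above its maximum.

*One of the diagonal entries is expanding and visible from $\xi$.* The formula $\ell(f)=\lim_if(z_i)/\|g(z_i)\|$ defines a linear functional on $W$, and

$$\ell(S_{\mathbf a}g_j)=(M_{\mathbf a}(z_*)\xi)_j.$$

Let $W_0$ consist of those $f$ with $\ell(S_{\mathbf a}f)=0$ for every word. It is invariant under $S_\alpha$ for $\alpha\in[0,1]$. It does not contain $\gamma$, because $\ell(S_{\mathbf a_j}\gamma)=\xi_j$ and $\xi\ne0$.

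Differentiate the first row of (i) at $\alpha=0$ and use (9). This shows that $\gamma$ is an eigenvector of $\partial_\alpha S_\alpha|_{\alpha=0}$ on $W/W_0$, with eigenvalue $2\kappa$. Some diagonal entry $\mu$ on $W/W_0$ therefore has $\sum_sd_s=2\kappa$.

The positive $d_s$ sum to at most $D\kappa$, so $\sum_s|d_s|\le2D\kappa$. Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$,

$$\log\mu(\alpha)\ge2\alpha\kappa-4D^2\alpha^2\kappa^2.$$

Take an eigenvector $f\in W/W_0$ of $S_\alpha$ for $\mu(\alpha)$, and a word with $\ell(S_{\mathbf a}f)\ne0$. Then

$$\ell(S_{\mathbf a}S_\alpha^lf)=\mu(\alpha)^l\,\ell(S_{\mathbf a}f).$$

The left side is a fixed linear combination of the entries of $M_{\mathbf a\alpha^l}(z_*)\xi$. This proves (ii). □

#### Proof of Theorem 4.1

*Proof.* We first work without normalization, with step-sizes in $[0,\rho]$ for a small $\rho\le\frac14$.

**The instance.** Let $N=m-1\ge1$ and $0<\delta\le\frac18$. Take block size $2N+1$ and

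$$A=(-\delta)\oplus\underbrace{A^c\oplus\dots\oplus A^c}_{N}\oplus(\delta).$$

The gap is $2\delta$. Call the summands *sites* $0,1,\dots,m$. Let $x_j,w_j,u_j,y_j$ be the cell vectors at site $j$ for $1\le j\le N$. Let $w_0$ and $u_m$ be the coordinate vectors of the two end sites. The start is spanned by

$$x_1,\dots,x_N\qquad\text{and}\qquad w_j+\zeta u_{j+1}\quad(0\le j\le N).\tag{11}$$

These vectors are orthogonal, and so are their projections onto the top eigenspace. For $\zeta=\sigma/\sqrt{1-\sigma^2}\le2\sigma$, the cosines are therefore $1/\sqrt2$, repeated $N$ times, and $\sigma$, repeated $m$ times.

**The reference run.** Fix $T$ and the step-sizes. For $\zeta=0$ the sites evolve independently. Each cell follows Lemma 4.5, the vector $w_0$ stays in the subspace, and $u_m$ stays orthogonal to it. Let $Q_t$ be the corresponding frames, starting from the vectors named above. The symbols $h_t,\omega_t,\Pi_t$ refer to a single cell. The norm $\|B_t\|$ is the same for the chain as for one cell.

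Let $E_t(\zeta)$ be the coordinate in $Q_t$ of the run from (11). The matrix $E_0$ has entries $\zeta$ in positions $(u_{j+1},w_j)$ and zeros elsewhere, and $E_{t+1}=\mathcal F_t(E_t)$. We use this recursion for complex $\zeta$ as well.

An entry of $E_t$ that joins sites $i$ and $j$ vanishes at $\zeta=0$ to order at least $|i-j|$. Indeed, this property holds for $E_0$ and for constant matrices that do not mix sites. It is preserved by sums, products, transposition and convergent power series, and these operations build (4). In particular,

$$\text{the corner entry }z_t=(E_t)_{u_m,w_0}\text{ vanishes to order at least }m.\tag{12}$$

Split the rows of $E$ into $u_m$ and the rest, and its columns into $w_0$ and the rest. Let $\|E\|_\diamond$ be the sum of the spectral norms of the four blocks, so that $\|E\|\le\|E\|_\diamond\le4\|E\|$. The map

$$\mathcal L_tE=(\tfrac12I+\alpha_tK_t)E+E(\tfrac12I-\alpha_tH_t)$$

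preserves these blocks, and both matrices in parentheses are positive semidefinite. In a cell, $\operatorname{tr}H_t=h_t=-\operatorname{tr}K_t$ and all eigenvalues lie in $[-2,2]$. Thus $\lambda_{\min}(H_t)\ge h_t-2$ and $\lambda_{\max}(K_t)\le2-h_t$ there. So $\mathcal L_t$ multiplies the norms of the interior block, the two border blocks and the corner by at most

$$1+\alpha_t(4-2h_t),\qquad1+\alpha_t(2+\delta-h_t),\qquad1+2\alpha_t\delta,\tag{13}$$

respectively.

Let $t_*$ be the first time with $h_t\ge\frac52$, or $T$ if that is earlier. Let $\eta>0$ be small, depending only on $\psi$ and $\tau$.

**Before time $t_*$.** Here $\omega_t\ge\frac12$, and all three factors in (13) are at most $1+\alpha_t\omega_t$. As long as the earlier coordinates have $\|E_i\|_\diamond\le\eta$, Lemmas 4.4 and 4.5 give

$$\|E_t\|_\diamond\le C_1|\zeta|\,\Pi_t\exp\Big(C_1\sum_{i<t}\alpha_i\|E_i\|_\diamond\Big)$$

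for a constant $C_1$. We also have

$$\sum_{i<t}\alpha_i\Pi_i\le2\sum_{i<t}(\Pi_{i+1}-\Pi_i)\le2\Pi_t\le CT.$$

Suppose $\|E_i\|_\diamond\le2C_1|\zeta|\Pi_i$ for all $i<t$. Then the exponent is at most $C|\zeta|T$. For $|\zeta|<r_{t_*}:=c\eta/T$ the exponential is at most $2$, and $2C_1|\zeta|\Pi_t\le\eta$. By induction, $E_t$ is holomorphic on this disc with $\|E_t\|_\diamond\le\eta$ for all $t\le t_*$.

**From time $t_*$ on.** Write $E_t=z_tJ+F_t$, where $J$ is the corner matrix unit and $F_t$ has zero corner. Since $h_t\ge\frac52$ for $t_*\le t<T$, (13) gives

$$\|\mathcal L_tF_t\|_\diamond\le(1-\tfrac38\alpha_t)\|F_t\|_\diamond.$$

A coordinate $zJ$ couples only the two end sites, and (4) respects direct sums. So $\mathcal F_t(zJ)=\chi_t(z)J$, where $\chi_t$ is the map (4) for $\operatorname{diag}(-\delta,\delta)$. Lemma 4.4 for that matrix gives, when $|z|\le2\eta$,

$$|\chi_t(z)|\le(1+2\alpha_t\delta+C\alpha_t\delta\eta)|z|\le e^{2(1+\tau)\delta\alpha_t}|z|.$$

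Now apply Lemma 4.4 to the chain with $E'=z_tJ$. If $\|E_t\|_\diamond\le2\eta$, the remainder has $\diamond$-norm at most $C\alpha_t(\rho+\eta)\|F_t\|_\diamond$. This is at most $\frac18\alpha_t\|F_t\|_\diamond$ for small $\rho$ and $\eta$, where $\rho$ need not depend on $\tau$. Hence

$$|z_{t+1}|\le e^{2(1+\tau)\delta\alpha_t}|z_t|+\tfrac18\alpha_t\|F_t\|_\diamond,\qquad\|F_{t+1}\|_\diamond\le(1-\tfrac14\alpha_t)\|F_t\|_\diamond.\tag{14}$$

Shrink the disc by setting

$$r_{t+1}=r_t\,e^{-2(1+\tau)\delta\alpha_t/m}.$$

Let $\bar z_t$ and $\bar F_t$ be the suprema of $|z_t|$ and $\|F_t\|_\diamond$ on $|\zeta|<r_t$. By (12) and Schwarz's lemma, $|z_t|\le(r_{t+1}/r_t)^m\bar z_t$ on the smaller disc. This cancels the growth factor in (14). By induction, $E_{t+1}$ is holomorphic on that disc and

$$\bar z_{t+1}+\bar F_{t+1}\le\bar z_t+\bar F_t\le2\eta.$$

**The bound at time $T$.** We have $\|E_T\|\le1$ on $|\zeta|<r_T$, and $E_T(0)=0$. Schwarz's lemma gives $\|E_T(\zeta)\|\le|\zeta|/r_T$. The vector $u_m$ lies in the top eigenspace and is orthogonal to the reference subspace. For real $0<\zeta<r_T$ we conclude that

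$$\cos\theta_{2N+1}(X_T)\le\|X_T^\top u_m\|\le\|E_T(\zeta)\|\le\frac\zeta{r_T}\le C_\tau\sigma T\exp\Big(\frac{2(1+\tau)\delta}m\sum_{t<T}\alpha_t\Big).$$

For $\zeta\ge r_T$, the bound on the cosine by $\zeta/r_T$ is trivial.

**Normalization.** If $k$ is even, append a coordinate with eigenvalue $2$ and include it in the start. Multiply the matrix by $\rho/\bar\alpha$ and choose $\delta=\Delta\bar\alpha/(2\rho)$, which is at most $\frac18$ when $\Delta\le\rho/(4\bar\alpha)$. Step-sizes in $[0,\bar\alpha]$ now correspond to the step-sizes in $[0,\rho]$ used above.

Fill the remaining dimensions, of which there is at least one, with the eigenvalue $\lambda_1-1$, and give the start zero entries there. The added coordinates never interact with the chain. The matrix is normalized and has gap $\Delta$, and (5) follows.

**Iteration counts.** If $\Psi(X_T)\le\frac12$, then $\cos\theta_k(X_T)\ge1/\sqrt2$, and so $T\ge1$. Take step-sizes at most one and $\tau=1$, and put $v=4\Delta T/k$. Then (5) gives

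$$e^{2v}-1\ge ve^v\ge\frac{c\Delta}{k\sigma}.$$

Since $\log(1+cs)\ge c\log(1+s)$ for $c\le1$, this proves (6).

For general $\tau$, (5) gives

$$\log\frac1\sigma\le\frac{(1+\tau)\Delta T}m+\log T+C_\tau.$$

The instance does not depend on $\tau$, and $\gamma(X_0)=2^{-N}\sigma^{2m}$. Letting $\sigma\to0$ and then $\tau\to0$ proves (7). □

#### Proof of Theorem 4.2

*Proof.* We may take $A=\operatorname{diag}(\lambda)$ with $\lambda$ nonincreasing. Put $\vartheta=2\Delta/(1+\tau)$. Choose $\Delta_0$ so that $0<\Delta\le\Delta_0$ implies $\Delta\le1/(4D)$ and $2\Delta-4D^2\Delta^2>\vartheta$.

In a frame where $B$ is diagonal with entries $b_j$, one step lowers $\kappa$ by

$$\sum_j\alpha b_j^2\,\frac{2-\alpha(H_{jj}-K_{jj})}{1+\alpha^2b_j^2}.$$

Since $H_{jj}-K_{jj}\le1$, no step in $[0,1]$ raises $\kappa$. The decrease is strict if $\alpha>0$ and $\Omega\ne0$.

With $\lambda$ fixed, let $\Gamma$ be the closure of the set of pairs $(z,g(z)/\|g(z)\|)$ with $g(z)\ne0$ and $\gamma(z)\le\frac12$. This set is compact. We assign a neighborhood and a nonempty word to each $(z_*,\xi)\in\Gamma$.

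- If $\Omega=0$ at $z_*$, the subspace is invariant and not optimal, so $\kappa\ge\Delta$. Apply Lemma 4.6(ii) with $\alpha=\Delta/\kappa$ and large $l$. This gives a word $\mathbf b$, of length $|\mathbf b|$, with $\|M_{\mathbf b}(z_*)\xi\|>e^{\vartheta|\mathbf b|}$. The inequality persists on a neighborhood.
- If $\Omega\ne0$, note that $M(0,z_*)\xi=\xi$ by continuity. Some small $\alpha>0$ therefore has $\|M(\alpha,z_*)\xi\|>\frac12$. On a neighborhood this inequality persists, and the step lowers $\kappa$ by at least a fixed positive amount.

Take a finite subcover, and let $\eta>0$ be a common lower bound for the finitely many decreases of the second kind. As long as $\gamma\le\frac12$, apply the word of a neighborhood that contains the current pair. Each word raises

$$\log\|g\|-\frac{1+\vartheta}{\eta}\,\kappa$$

by at least $\vartheta$ times its length. This quantity is bounded above, because $g$ is continuous on a compact set and $\kappa\ge0$. Initially it is at least $\log\gamma(X_0)-(1+\vartheta)k/\eta$. The process therefore stops within $\vartheta^{-1}\log(1/\gamma(X_0))+C_{A,\tau}$ steps. □

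#### Proof of Proposition 4.3

*Proof.* Shift $A$ so that $0\preceq A\preceq I$, and write $\theta=\theta_k(X)$. The norm of $B$ equals that of the commutator of $A-\frac12I$ with $XX^\top-VV^\top$, so $\|B\|\le\sin\theta$.

In a frame of $X$, the gradient step has coordinate $\alpha B$, and the subspace iteration step has coordinate $\alpha B(I+\alpha H)^{-1}$. These differ by at most $\alpha^2\sin\theta$. The largest angle between the two new subspaces is thus at most $2\alpha^2\sin\theta$. By (3), concavity of $\arctan$ and the triangle inequality for the largest angle,

$$\theta_+\le\theta-\tfrac12\alpha\Delta\sin\theta\cos\theta+2\alpha^2\sin\theta.$$

The choice $\alpha=\frac18\Delta\cos\theta$ gives $\theta_+\le\theta-\frac1{32}\Delta^2\sin\theta\cos^2\theta$.

While $\theta\ge\pi/4$, the quantity $(\pi/2-\theta)^{-1}$ falls by at least $c\Delta^2$ per step, and it starts at most $1/\sigma$. Afterwards $\theta_+\le(1-c\Delta^2)\theta$. The inequality $\Psi\le k\theta^2$ completes the proof. □

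## 5 Discussions

With bounded step-sizes, the block gradient solver can be made to pay for the product of $\lceil k/2\rceil$ small cosines. The Binet–Cauchy potential of Xu and Gao therefore measures a real cost. That cost comes from a second-order term: replacing the step $\alpha G$ by $\alpha G(I+\alpha X^\top(A-\lambda_nI)X)^{-1}$ turns the polar solver into subspace iteration and removes the slowdown.

Three questions remain open. First, the lower bound allows step-sizes up to $c/\Delta$, but it does not cover unrestricted line search or momentum. Second, Theorem 4.2 is an existence result. Its constants are not explicit, its step-sizes depend on the solution, and we do not know whether its small-gap assumption is needed. Third, in terms of $\sigma$ alone, the leading coefficient is determined only between $\lceil k/2\rceil/\Delta$ and about $k/\Delta$.
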